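# A Note on Pairing in Support Vector Regression: Sharp Thresholds for Working Sets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition method for support vector regression either optimizes a selected base set of variables or first adds the partner of each selected variable. For base sets of size two, Liao, Lin, and Lin proved that the partners gain nothing once the violation of the optimality condition is at most $2\epsilon$. We ask what replaces $2\epsilon$ for base sets of size $q$. For every positive definite kernel matrix, the best threshold is exactly $4\epsilon/(1+\Lambda)$, where $\Lambda$ is a Lebesgue constant of the data. We then determine the worst-case order of the threshold, jointly in $q$, $\epsilon$, and the upper bound $C$, for a scale of kernels. When $C\ge\epsilon$, it is $\Theta(\epsilon/q)$ for the Laplace kernel but only $\Theta(\epsilon^2/(qC))$ for the RBF kernel. The intermediate cases rest on a dimension-free inequality for kernel interpolation at arbitrary points.

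## 1 Introduction

Let $x_1,\dots,x_l\in R^n$ be inputs with targets $z_1,\dots,z_l$, and let $C,\epsilon>0$. Training support vector regression amounts to solving

$$
\begin{aligned}
\min\quad&\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_i(\alpha_i+\alpha_i^*)+\sum_i z_i(\alpha_i-\alpha_i^*)\\
&\sum_i(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C,
\end{aligned}\tag{1.1}
$$

where $Q_{ij}=\phi_i^T\phi_j$ and $\phi_i$ is the feature vector of $x_i$. We call $\alpha_i$ and $\alpha_i^*$ partners.

Each iteration of a decomposition method selects a "base set" of at most $q$ variables. Some implementations minimize over this set (Collobert and Bengio 2001). Others add all partners and minimize over the resulting "pair set" (Shevade et al. 2000; Laskov 2000). We call an iteration *safe* if the two sub-problems have the same optimal value, so that solving the smaller one also solves the larger one.

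Liao, Lin, and Lin (2002) proved that for $q=2$, every iteration whose Karush-Kuhn-Tucker (KKT) violation is at most $2\epsilon$ is safe. For $q>2$ they doubted that an equally simple result was available. They showed instead, under convergence and nondegeneracy assumptions, that all sufficiently late iterations are safe. Later work treats the identification of bounded variables (Chen, Fan, and Lin 2006) and the termination of four-variable methods (Takahashi, Guo, and Nishi 2008). We know of no quantitative counterpart of the $2\epsilon$ rule for larger working sets.

How small must the violation be when $q>2$? After fixing notation in Section 2, we answer this exactly for a given kernel matrix in Section 3. In Section 4 we attach to a kernel a type $p\in[1,2]$ and show that it is enough for the violation to be below a constant multiple of

$$
T_p\equiv\epsilon\min\Big\{1,\ \eta+\frac{\eta^{p-1}}{q}\Big\},\qquad \eta\equiv\frac{\epsilon}{qC}.\tag{1.2}
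$$

The constant depends only on $p$. Section 5 shows that (1.2) is sharp for every $p$, and Section 6 discusses the scope of the results.

The proof needs bounds on interpolation weights at arbitrary points. The standard bounds (De Marchi and Schaback 2010; Hangelbroek, Narcowich, and Ward 2010) require quasi-uniform points in a fixed dimension, which a working set need not satisfy. We borrow the idea of testing an equation against a power of the distance to a boundary point. Mayboroda and Maz'ya (2009) use it for polyharmonic equations in arbitrary domains, with constants that depend on the dimension, and Eilertsen (2000) studies such weighted positivity for fractional Laplacians. Our version, Lemma 4.5, is of fractional order and holds in every dimension.

## 2 Working Set Selection

Write $\alpha_{i+l}\equiv\alpha_i^*$, and let $y_t=1$ for $t\le l$ and $y_t=-1$ for $t>l$. With $f$ the objective of (1.1), define the *level* of index $t$ by $g_t\equiv-y_t\nabla f(\alpha)_t$. Then

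$$g_{i+l}=g_i+2\epsilon.\tag{2.1}$$

An index $t$ is an *up-candidate* if the bounds allow $y_t\alpha_t$ to increase, and a *down-candidate* if they allow it to decrease. Let $m$ be the largest level of an up-candidate and $M$ the smallest level of a down-candidate. The *violation* is $v\equiv m-M$, and an iteration takes place only if $v>0$.

We use the selection of Joachims (1998). List the up-candidates $i_1,i_2,\dots$ by decreasing level and the down-candidates $j_1,j_2,\dots$ by increasing level, breaking ties arbitrarily. For even $q$, the base set is $B=\{i_1,j_1,\dots,i_k,j_k\}$, where $k\le q/2$ is as large as possible subject to $g_{i_k}>g_{j_k}$. All levels in $B$ lie in $[M,m]$.

Throughout, an iteration starts from a feasible point with $\alpha_i\alpha_i^*=0$ for all $i$. Both approaches keep this property when started from zero; for the base approach see (Lin 2001, Theorem 4.1). The result that we extend is the following.

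**Theorem 2.1** (Liao, Lin, and Lin 2002, Theorem 3.2) *If $q=2$ and $v\le2\epsilon$, the iteration is safe.*

One ingredient of its proof carries over to every $q$.

**Lemma 2.2** *If $v\le2\epsilon$, the partner of each variable in $B$ is zero and is not in $B$.*

**Proof.** By symmetry, consider $i\in B$ with $i\le l$. Suppose $\alpha_{i+l}>0$. Then $\alpha_i=0$, so $i$ was selected as an up-candidate and $g_i>M$. Since $i+l$ is also an up-candidate, (2.1) gives $m>M+2\epsilon$, a contradiction. If both $i$ and $i+l$ were in $B$, both variables would therefore be zero. Then $i$ would be selected as an up-candidate and $i+l$ as a down-candidate, so $g_i>g_{i+l}$, contrary to (2.1). ∎

Thus for $v\le2\epsilon$ we can identify $B$ with a set of at most $q$ data points. Let $\bar\alpha$ solve the base sub-problem, put $d_t\equiv y_t(\bar\alpha_t-\alpha_t)$, and let $b$ be a multiplier of the equality constraint. Let $e_t$ be the new level of $t$ minus $b$. The KKT condition says that $e_t\le0$ for the new up-candidates in $B$ and $e_t\ge0$ for the new down-candidates. Hence

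$$
Q_{BB}d+b\mathbf 1+e=g_B,\qquad \mathbf 1^Td=0,\qquad d_te_t\ge0,\qquad d\ne0,\tag{2.2}
$$

where $d\neq0$ because $v>0$. By (2.1) and Lemma 2.2, the partner of $t$ satisfies the KKT condition with the same $b$ exactly when

$$y_te_t\ge-2\epsilon.\tag{2.3}$$

So the iteration is safe if and only if some multiplier $b$ gives (2.3) for all $t\in B$.

## 3 The Exact Threshold

When $q=2$, the step ends as soon as one variable reaches zero. When $q>2$, the other variables keep moving, and they change the level of the stopped variable by extrapolation. In this section we measure that effect, assuming that $Q$ is positive definite.

For a nonempty set $F$ of data points and $i\notin F$, write the projection of $\phi_i$ onto the affine hull of $\{\phi_j:j\in F\}$ as

$$\sum_{j\in F}w_j^F(i)\phi_j,\qquad \sum_{j\in F}w_j^F(i)=1.$$

These are the weights of kernel interpolation with a constant term, also known as ordinary kriging weights. Define the Lebesgue constant

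$$\Lambda_N\equiv\max_{1\le|F|\le N,\ i\notin F}\ \sum_{j\in F}|w_j^F(i)|\ \ge1.$$

The next lemma reduces the bound-constrained sub-problem to interpolation. It adapts the classical determinant argument that expresses a weighted least squares solution as an average of basic solutions (see Ben-Tal and Teboulle 1990).

**Lemma 3.3** *Suppose (2.2) holds, $|B|\le q$, and the entries of $g_B$ lie in an interval of length $L$. Then $|e_t|\le L(1+\Lambda_{q-1})/2$ for all $t\in B$.*

**Proof.** For nonempty $F\subset B$, let $(d^F,b^F)$ solve

$$\begin{bmatrix}Q_{FF}&\mathbf 1\\ \mathbf 1^T&0\end{bmatrix}\begin{bmatrix}d^F\\ b^F\end{bmatrix}=\begin{bmatrix}g_F\\0\end{bmatrix}.\tag{3.1}$$

The determinant is $\Delta_F=-\det(Q_{FF})\,\mathbf 1^TQ_{FF}^{-1}\mathbf 1<0$. Extend $d^F$ by zeros and put $e^F\equiv g_B-Q_{BB}d^F-b^F\mathbf 1$, which vanishes on $F$.

The gradient of the affine function $\phi\mapsto\phi^T\sum_jd_j^F\phi_j+b^F$ is parallel to the affine hull of $F$. This function therefore has the same value at $\phi_t$ as at its projection, so

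$$e_t^F=g_t-\sum_{j\in F}w_j^F(t)g_j,\qquad t\in B\setminus F.\tag{3.2}$$

Subtracting the midpoint of the interval from all levels gives $|e_t^F|\le L(1+\Lambda_{q-1})/2$.

Now let $A\equiv\{t:d_t\ne0\}$ and $\mu_t\equiv e_t/d_t\ge0$ for $t\in A$. Then $(d_A,b)$ solves (3.1) for $F=A$, with $Q_{AA}$ replaced by $Q_{AA}+\mathrm{diag}(\mu)$. Expand the numerators and the denominator of Cramer's rule in the $\mu_t$. The terms for $F=\emptyset$ vanish, and we obtain

$$
(d,b)=\frac{\sum_{\emptyset\ne F\subset A}\pi_F\,(d^F,b^F)}{\sum_{\emptyset\ne F\subset A}\pi_F},\qquad \pi_F\equiv|\Delta_F|\prod_{t\in A\setminus F}\mu_t .
$$

Here $\pi_F\ge0$ and $\pi_A>0$. Thus $e$ is a convex combination of the $e^F$. ∎

**Theorem 3.4** *Let $Q$ be positive definite and $l\ge q\ge4$. All iterations with violation at most $\tau$ are safe, for all $z$, $C$, and starting points, if and only if*

$$\tau\le\frac{4\epsilon}{1+\Lambda_{q-1}}.\tag{3.3}$$

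*The "if" part holds for all $l\ge2$ and even $q\ge2$.*

**Proof.** The right side of (3.3) is at most $2\epsilon$, so sufficiency follows from Lemma 3.3 and (2.3). For necessity, note that at any starting point we can prescribe one level per data point by choosing $z$.

First we give, for any $C$ and any $v\in(2\epsilon,4\epsilon)$, an unsafe iteration with violation $v$. Take

$$
\alpha_1=\delta,\quad\alpha_2=\tfrac C2,\quad\alpha_3^*=\tfrac C2+\delta,\qquad g_1=-\tfrac v2,\quad g_2=0,\quad g_{3+l}=\tfrac v2.\tag{3.4}
$$

Set all other variables to zero, and $g_i=-\epsilon$ for $4\le i\le l$. The two candidate lists begin with $(3+l,2)$ and $(1,2)$, so $B=\{1,3+l\}$. For small $\delta>0$, the base solution has $\bar\alpha_1=0$ and $\bar\alpha_3^*=C/2$. The up-candidate $3+l$ then has level near $v/2$, and the down-candidate $1+l$ has level near $2\epsilon-v/2<v/2$. So the iteration is unsafe. This settles the case $\Lambda_{q-1}=1$.

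Now let $\Lambda_{q-1}>1$ be attained at $(F,i)$, so that $|F|\ge2$. Fix $L$ with $4\epsilon/(1+\Lambda_{q-1})<L<2\epsilon$, and extend $F\cup\{i\}$ to a set $S$ of $q$ points. By (3.2), the maximum of $|e_i^F|$ over levels in $[-L/2,L/2]^S$ is $L(1+\Lambda_{q-1})/2>2\epsilon$. We can therefore choose distinct levels in this interval such that $|e_i^F|>2\epsilon$ and $e_t^F\ne0$ for all $t\in S\setminus F$.

Make one variable of each point of $S$ positive, as follows.

- For $t\in S\setminus F$, take the variable whose sign $y$ satisfies $ye_t^F<0$, and give it the value $\delta$.
- On $F$, use both signs, with values above $1+\max_j|d_j^F|$ that satisfy the equality constraint.

Let all other variables be zero, and take $C$ large. Give the positive variables the chosen levels, and set $g_j=-\epsilon$ for points $j\notin S$.

Every zero variable is then either an up-candidate with level below $-L/2$ or a down-candidate with level above $L/2$. The $q$ positive variables are candidates of both kinds and have distinct levels. So they form $B$, and $v\le L$.

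Move the variables of $S\setminus F$ to zero, and determine $(d_F,b)$ from $e_F=0$ and $\mathbf 1^Td=0$. As $\delta\to0$, we have $(d,b,e)\to(d^F,b^F,e^F)$. For small $\delta$, the variables of $F$ therefore stay strictly between their bounds, and $y_te_t<0$ on $S\setminus F$. Hence this point solves the base sub-problem, and its multiplier is unique. Condition (2.3) fails at the point $i$. ∎

Since $\Lambda_1=1$, the case $q=2$ gives Theorem 2.1. For larger $q$, the constant $2\epsilon$ survives exactly when all weights with $|F|\le q-1$ are nonnegative.

## 4 Dependence on $q$ and $C$

The constant $\Lambda_{q-1}$ depends on the data. We now seek a threshold that depends only on the kernel and the parameters.

Put $\rho_{ij}\equiv\|\phi_i-\phi_j\|^2$. We say that $Q$ has *type $p$*, where $1\le p\le2$, if there are Euclidean vectors $\psi_i$ with

$$\rho_{ij}=\|\psi_i-\psi_j\|^p.$$

Every kernel matrix has type 2. Examples of the other types are given in Section 5.

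A *Bernstein function* is a continuous $h\ge0$ on $[0,\infty)$ whose derivative is completely monotone on $(0,\infty)$. We use two standard facts (Schoenberg 1938; Schilling, Song, and Vondraček 2012).

- Compositions of Bernstein functions are Bernstein functions, and negative powers of nonzero Bernstein functions are completely monotone.
- If $h$ is a Bernstein function, the numbers $h(\|\psi_i-\psi_j\|^2)$, $i\ne j$, are the squared distances of some Euclidean configuration.

Set $\beta\equiv p/2$ and $\theta\equiv1-\beta$. For finitely many nonzero vectors $\xi_s$, define

$$
a_s\equiv\|\xi_s\|^2,\qquad G_{st}\equiv\tfrac12\big(a_s^\beta+a_t^\beta-\|\xi_s-\xi_t\|^p\big),\qquad R\equiv\mathrm{diag}(a_s^\theta),
$$

and write $\|\mu\|_G^2\equiv\mu^TG\mu$. We first establish two properties of this form.

**Lemma 4.5** *Let $1<p<2$, $J\equiv\lceil1/\theta\rceil$, and $X_u\equiv R(R+uI)^{-1}$ for $u>0$. For every real vector $\mu$,*

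$$\mu^TGR\mu\ge0,\tag{4.1}$$

$$|\mathbf 1^TX_u^J\mu|\le\kappa_p\,u^{-\beta/(2\theta)}\|\mu\|_G,\tag{4.2}$$

*where $\kappa_p$ depends only on $p$.*

**Proof.** The matrix

$$
D^{(\beta)}_{st}\equiv a_s^\beta+a_t^\beta-(a_s+a_t)^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-\mathrm e^{-\omega a_s})(1-\mathrm e^{-\omega a_t})\frac{d\omega}{\omega^{1+\beta}}\tag{4.3}
$$

is positive semidefinite, and so is $D^{(\theta)}$. Since $|2\xi_s^T\xi_t|\le a_s+a_t$, the binomial series gives

$$
2G_{st}=D^{(\beta)}_{st}+\sum_{k\ge1}\Big|\binom\beta k\Big|(a_s+a_t)^{\beta-k}(2\xi_s^T\xi_t)^k.\tag{4.4}
$$

The matrices $[(a_s+a_t)^{-r}]$, $r\ge0$, are positive semidefinite. By the Schur product theorem, so is each term of (4.4).

For (4.1), we show that each term stays positive semidefinite after entrywise multiplication by $a_s^\theta+a_t^\theta$. For $k\ge1$ this follows from

$$
(a_s^\theta+a_t^\theta)(a_s+a_t)^{\beta-k}=\big(1+D^{(\theta)}_{st}(a_s+a_t)^{-\theta}\big)(a_s+a_t)^{1-k}.
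$$

For the first term, put $U_\mu(\omega)\equiv\sum_s\mu_s(1-\mathrm e^{-\omega a_s})$. For $-1<\mathrm{Re}\,\zeta<0$ we have

$$\int_0^\infty(1-\mathrm e^{-\omega a})\,\omega^{\zeta-1}d\omega=-\Gamma(\zeta)a^{-\zeta}.$$

Parseval's identity in $L^2(d\omega/\omega)$, applied to $\omega^{-1/2}U_\mu$ and $\omega^{1/2-\beta}U_{R\mu}$, yields

$$
\int_0^\infty U_\mu U_{R\mu}\frac{d\omega}{\omega^{1+\beta}}=\frac1{2\pi}\int_{-\infty}^{\infty}\Gamma(\tfrac12-\beta+\mathrm i\nu)\,\overline{\Gamma(-\tfrac12+\mathrm i\nu)}\,\Big|\sum_s\mu_sa_s^{1/2-\mathrm i\nu}\Big|^2d\nu .
$$

For $\nu>0$, the series for $\Gamma'/\Gamma$ shows that the product of the two gamma factors has argument

$$\int_{-1/2}^{1/2-\beta}\ \sum_{k\ge0}\frac{\nu}{(k+x)^2+\nu^2}\,dx .$$

As $x$ ranges over $(-1/2,0)$, the numbers $|k+x|$ for different $k$ cover disjoint subsets of $(0,\infty)$. The argument thus lies between $0$ and $\int_0^\infty\nu(x^2+\nu^2)^{-1}dx=\pi/2$. The case $\nu<0$ is conjugate. So the integrand has nonnegative real part, which proves (4.1).

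For (4.2), let $h(a)\equiv(a^\theta/(1+a^\theta))^J$. On $\mathrm{Re}\,a>0$, the derivative

$$h'(a)=J\theta\,a^{\theta J-1}(1+a^\theta)^{-J-1}$$

is analytic and bounded in modulus by $J\theta\min\{1,|a|^{-1-\theta}\}$. By the Paley–Wiener theorem, $h'$ is the Laplace transform of some $\chi\in L^2(0,\infty)$. The function $\chi$ is bounded because $h'$ is integrable on the imaginary axis. Hence

$$\int_0^\infty\chi(\omega)^2\omega^{\beta-1}d\omega<\infty,\qquad h(a)=\int_0^\infty(1-\mathrm e^{-\omega a})\chi(\omega)\frac{d\omega}\omega .$$

The diagonal entries of $X_u^J$ are $h(u^{-1/\theta}a_s)$. By the Cauchy–Schwarz inequality,

$$
|\mathbf 1^TX_u^J\mu|^2=\Big|\int_0^\infty U_\mu(u^{-1/\theta}\omega)\chi(\omega)\frac{d\omega}{\omega}\Big|^2\le u^{-\beta/\theta}\int_0^\infty U_\mu^2\frac{d\omega}{\omega^{1+\beta}}\int_0^\infty\chi^2\omega^{\beta-1}d\omega .
$$

By (4.3) and (4.4), the first integral on the right is at most $2\Gamma(1-\beta)\|\mu\|_G^2/\beta$. ∎

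Next we bound the interpolation weights. The constant does not depend on the number of points, their spacing, or the dimension.

**Theorem 4.6** *Let $Q$ be positive definite of type $p$, $1\le p<2$, and let $j\in F$, $i\notin F$. For $t\in\{i,j\}$, let $\sigma_t$ be the distance from $\phi_t$ to the affine hull of the other feature vectors of $F\cup\{i\}$. Then*

$$|w_j^F(i)|\le A_p\big(\sigma_i^2/\sigma_j^2\big)^{1-1/p},$$

*where $A_p\ge1$ depends only on $p$. One can take $A_1=2$.*

**Proof.** Let $s,t$ range over $(F\cup\{i\})\setminus\{j\}$ and take $\xi_s=\psi_s-\psi_j$. Then $G_{st}=(\phi_s-\phi_j)^T(\phi_t-\phi_j)$. Put $c_i\equiv1$ and $c_s\equiv-w_s^F(i)$ for $s\ne i$. The vector $\sum_sc_s(\phi_s-\phi_j)$ is the residual of the projection of $\phi_i$. Therefore

$$
\mathbf 1^Tc=w_j^F(i),\qquad (Gc)_s=0\ \ (s\ne i),\qquad (Gc)_i=\sigma_i^2\le a_i^\beta.\tag{4.5}
$$

If $p=1$, write $r_s\equiv\|\xi_s\|$. Direct expansion gives

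$$(r_s+r_t)G_{st}=G_{st}^2+\tfrac12\big(r_sr_t+\xi_s^T\xi_t\big).$$

Multiply by $c_sc_t/(r_sr_t)$ and sum. The matrices $[G_{st}^2]$ and $[\xi_s^T\xi_t]$ are positive semidefinite, so (4.5) gives $2\ge2\sigma_i^2/r_i\ge(\mathbf 1^Tc)^2/2$, as required.

Now let $1<p<2$. Put $\mu_u\equiv(R+uI)^{-1}c$ and $S\equiv\sigma_i^{1-\theta/\beta}$. By (4.1) and (4.5),

$$
u\|\mu_u\|_G^2\le\mu_u^TG(R+uI)\mu_u=\frac{\sigma_i^2}{a_i^\theta+u}\le S^2.\tag{4.6}
$$

By (4.1) again, $\|R\mu\|_G\le\|(R+uI)\mu\|_G$ for all $\mu$, so $X_u$ is a contraction in this norm. The definition of $\sigma_j$ gives

$$|\mathbf 1^T\mu|\le\|\mu\|_G/\sigma_j\qquad\text{for all }\mu.\tag{4.7}$$

For any $H>0$, the identities $I-X_H=H(R+HI)^{-1}$ and $\frac{d}{du}X_u^J=-JX_u^J(R+uI)^{-1}$ imply

$$c=H\sum_{k=0}^{J-1}X_H^k\mu_H+J\int_H^\infty X_u^J\mu_u\,du .$$

Apply (4.7) to the sum and (4.2) to the integral, and use (4.6):

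$$|\mathbf 1^Tc|\le\frac{JS\sqrt H}{\sigma_j}+J\kappa_pS\int_H^\infty u^{-\frac12-\frac{\beta}{2\theta}}\,du .$$

The integral converges because $\beta>\theta$. With $H=\sigma_j^{2\theta/\beta}$, both terms are constant multiples of $(\sigma_i/\sigma_j)^{1-\theta/\beta}$. Finally, $1-\theta/\beta=2-2/p$. ∎

For $p>1$ this bound grows as $\sigma_j\to0$. The next proof gets around this by using the upper bound $C$ to add a multiple of the identity to $Q$.

**Theorem 4.7** *Let $Q$ be positive semidefinite of type $p\in[1,2]$, with all $\rho_{ij}\le2$. There is $c_p>0$, depending only on $p$, such that every iteration with $v\le c_pT_p$ is safe.*

**Proof.** We take $c_p\le1/2$, so that $v\le\epsilon$ and (2.2) holds. By (2.3), it suffices to show $|e_t|\le2\epsilon$. Note that $|d_t|\le C$.

Let $W\equiv\sum_td_t\phi_t$. By (2.2),

$$\|W\|^2\le d^Tg_B=\sum_td_t\big(g_t-\tfrac{m+M}2\big)\le\tfrac12vqC .$$

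Some $i\in B$ has $d_i>0$, and hence $e_i\ge0$. Thus

$$e_t\ge e_t-e_i=g_t-g_i-W^T(\phi_t-\phi_i)\ge-v-\sqrt2\,\|W\|.$$

An index with $d_i<0$ gives the corresponding upper bound, so

$$|e_t|\le v+\sqrt{vqC}.\tag{4.8}$$

The iteration is therefore safe whenever $v\le\epsilon\min\{1,\eta\}$. This proves the theorem if $\eta\ge1$ or $p=2$.

Let $\eta<1$ and $p<2$. Since $T_p\le2\max\{\epsilon\eta,C\eta^p\}$, the choice $c_p=(2A_p)^{-p}/2$ works once we prove safety for $v\le C(\eta/(2A_p))^p$.

For such $v$, put $\lambda\equiv v/C\le1$. The same $d,b,e$ satisfy (2.2) with $Q+\lambda I$ in place of $Q$ and $g_B+\lambda d$ in place of $g_B$. The new levels lie in an interval of length $3v$.

The matrix $Q+\lambda I$ is positive definite, and its squared feature distances are $\rho_{ij}+2\lambda$ for $i\neq j$. It again has type $p$. Indeed, $a\mapsto(a^\beta+2\lambda)^{1/\beta}$ is a Bernstein function, because its derivative

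$$\big(a^\beta/(a^\beta+2\lambda)\big)^{-\theta/\beta}$$

is a negative power of one.

For this matrix, $\sigma_i^2\le2+2\lambda\le4$. Also $\sigma_j^2\ge\lambda$, since each feature vector has a component of length $\sqrt\lambda$ orthogonal to all the others. By Theorem 4.6, every weight is at most $2A_p\lambda^{1/p-1}$ in absolute value. Lemma 3.3 now gives

$$
|e_t|\le\tfrac32v\big(1+2(q-1)A_p\lambda^{1/p-1}\big)\le3A_p\,qC\lambda^{1/p}\le\tfrac32\epsilon .\qquad∎
$$

## 5 Examples

We consider three kernels of the form $k(\|x-x'\|)$, with $\gamma>0$. All satisfy $\rho_{ij}\le2$. To check their types we rescale the inputs so that $\gamma=1$.

The RBF kernel $k(r)=\mathrm e^{-\gamma r^2}$ has type 2.

The Laplace kernel $k(r)=\mathrm e^{-\gamma r}$ has type 1. To see this, use the subordination formula

$$1-\mathrm e^{-sr}=\int_0^\infty(1-\mathrm e^{-\omega r^2})\,\frac{s\,\mathrm e^{-s^2/(4\omega)}}{2\sqrt\pi\,\omega^{3/2}}\,d\omega$$

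with $s=1$ and $s=2$. It gives

$$(1-\mathrm e^{-r})^2=\int_0^\infty(1-\mathrm e^{-\omega r^2})\,\frac{\mathrm e^{-1/(4\omega)}-\mathrm e^{-1/\omega}}{\sqrt\pi\,\omega^{3/2}}\,d\omega,$$

which is a Bernstein function of $r^2$. For distinct inputs, Theorems 3.4 and 4.6 then give the explicit rule that $v\le2\epsilon/q$ is safe for every $C$.

The Cauchy kernel $k(r)=1/(1+\gamma r^p)$, $1\le p\le2$, has type $p$. With $a=r^2$ we have $(\rho/2)^{1/\beta}=a(1+a^\beta)^{-1/\beta}$. Its derivative $(1+a^\beta)^{-1-1/\beta}$ is completely monotone.

The next theorem applies to all three kernels and shows that Theorem 4.7 is sharp for each.

**Theorem 5.8** *Let $k(\|x-x'\|)$ be a kernel in every dimension. Suppose $k(0)=1$, $k'$ is continuous and negative on $(0,\infty)$, and $1-k(r)=O(r^p)$ as $r\to0$, where $1\le p\le2$. There is a constant $c'$, depending only on $k$ and $p$, such that for every even $q\ge4$ and all $C,\epsilon>0$, some data set has an unsafe iteration with $v\le c'T_p$.*

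**Proof.** Let $N\equiv q/2-1\ge q/4$, and let $u_1,\dots,u_N$ be the standard basis of $R^N$. For $0<h\le1/2$, take the $q$ inputs

$$(u_j,\pm h),\quad j=1,\dots,N,\qquad\text{and}\qquad(0,\pm1).$$

The function $P(x)\equiv\sum_j\big[k(\|x-(u_j,h)\|)-k(\|x-(u_j,-h)\|)\big]$ is odd in the last coordinate. Its values at $(u_j,h)$ and $(0,1)$ are, respectively,

$$
\begin{aligned}
P_0&=1-k(2h)+(N-1)\big(k(\sqrt2)-k(\sqrt{2+4h^2})\big),\\
P_1&=N\big(k(\sqrt{1+(1-h)^2})-k(\sqrt{1+(1+h)^2})\big).
\end{aligned}
$$

The assumptions on $k$ give constants $b_1,b_2>0$, independent of $N$ and $h$, with

$$0<P_0\le b_1(h^p+Nh^2),\qquad P_1\ge b_2Nh.$$

Set $v\equiv2CP_0$. Give the upper points the target $-(\epsilon+v/2)$ and the lower points the target $\epsilon+v/2$, and start from zero. The base set consists of the upper $\alpha_i$, with level $v/2$, and the lower $\alpha_i^*$, with level $-v/2$. The violation is $v$. Suppose

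$$CP_1>2\epsilon+v/2.\tag{5.1}$$

Take $d=\pm C$ at $(u_j,\pm h)$, $d=0$ at $(0,\pm1)$, and $b=0$. Then $e_t=0$ at the first $2N$ points, and $y_te_t=v/2-CP_1<-2\epsilon$ at the other two. So this point solves the base sub-problem. The upper variables at $C$ force $b\le0$, and the lower ones force $b\ge0$. Hence (2.3) fails for the only multiplier, and the iteration is unsafe.

Choose $h=4\epsilon/(b_2NC)\le16\eta/b_2$. If $h\le1/2$, then $CP_1\ge4\epsilon$ and

$$v\le b_3\,\epsilon\,(\eta+\eta^{p-1}/q)$$

for a constant $b_3$. If also $v<4\epsilon$, then (5.1) holds and we are done.

Otherwise $h>1/2$ or $v\ge4\epsilon$. In either case $T_p/\epsilon$ is bounded below by a positive constant, and we use example (3.4) with violation $3\epsilon$. ∎

Table 5.1 collects the consequences of Theorems 4.7 and 5.8.

Table 5.1: Order of the largest threshold valid for all data, for $q\ge4$ and $C\ge\epsilon$

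| Kernel | Threshold |
|---|---|
| Laplace | $\epsilon/q$ |
| Cauchy, $1<p<2$ | $\epsilon^2/(qC)+\epsilon^p/(q^pC^{p-1})$ |
| RBF | $\epsilon^2/(qC)$ |

The loss is visible at ordinary parameter values. One experiment of Liao, Lin, and Lin (2002) uses the RBF kernel with $n=10$, $\gamma=0.1$, $q=20$, $C=100$, and $\epsilon=0.1$. With these values and $h=10^{-3}$, our twenty inputs lie in $[-1,1]^{10}$, and

$$
v=2C(1-\mathrm e^{-4\gamma h^2})(1+8\mathrm e^{-2\gamma})<6.1\times10^{-4},\qquad CP_1=18C\mathrm e^{-\gamma(2+h^2)}\sinh(2\gamma h)>0.29 .
$$

So (5.1) holds. The first iteration from zero is unsafe, although its violation is less than $2\epsilon/300$.

## 6 Conclusions and Discussions

The $2\epsilon$ rule is the case $q=2$ of the exact threshold $4\epsilon/(1+\Lambda_{q-1})$. It is independent of the kernel because interpolation at a single point cannot amplify the levels. From $q=4$ on, the smoothness of the kernel matters. The Laplace kernel loses a factor of order $q$, while the RBF kernel has no threshold that is independent of both the data and $C$.

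Like Theorem 2.1, these results compare the two sub-problems at the same starting point. The violation can rise again later, so they do not compare total numbers of iterations. The unsafe iterations in Theorem 3.4 start from nonzero points. The main construction in Theorem 5.8 starts from zero but uses dimension $q/2$. We have not determined the sharp order in each fixed dimension, or for kernels rougher than the Laplace kernel.
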